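\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Fooling Every Division Of The Input:\\ Tight Seed Length Over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric finite-state automaton can be evaluated by dividing its input into
two arbitrary parts and combining two short summaries. We study pseudorandom
generators for all tests that are simple under every such division. The
\emph{division norm} of a function of $n$ symbols, each of $b$ bits, is its
largest two-party nuclear norm over all bipartitions of the symbols. It is small
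for symmetric deterministic, probabilistic and quantum automata with few states,
for functions of low deterministic communication complexity under every
partition, and for product tests and halfspaces. For $n,\ell\ge2$ we construct
an explicit generator whose error is at most $2^{-\ell}$ times the division norm
and whose seed length is
$O(b+\log n+\ell\log\min\{n,\ell\})$.
When $b\ge\ell$ we prove a matching lower bound for all generators, explicit or
not. Thus for alphabet size $n$ and error $1/n$ the optimal seed length is
$\Theta(\log n\log\log n)$, whereas the classical recursive construction uses
$O(\log^2 n)$ bits.
\end{abstract}

\section{Introduction}

A finite-state automaton (FSA) is \emph{symmetric} when reordering its input
never changes its output. Pritchard \cite{Pri} showed that such an automaton can
be run by divide-and-conquer without enlarging its state space, and Feldman et
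al.\ \cite{FMSSS} independently proved a counterpart for streaming algorithms.
Behind both results is the fact that a symmetric computation has a narrow
bottleneck across \emph{every} division of its input. A general FSA has one only
between a prefix and a suffix.

Many useful symmetric computations are randomized. Typically each of $n$ keys
(the nodes of a network, or the possible items of a stream) receives a random
$b$-bit symbol, which determines what that key contributes to the input. The
table of symbols is too large to store or broadcast, so one wants to generate it
from a short seed. This paper asks how short the seed can be if all we know is
that there is a bottleneck across every division. We measure bottlenecks by the
nuclear norm from communication complexity \cite{LS}. This covers probabilistic
and quantum automata, and it allows the two sides of a division to interact.

A general solution has been available since the 1990s. The generators of Nisan
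\cite{Nis} and of Impagliazzo, Nisan and Wigderson \cite{INW} recycle randomness
along a fixed binary tree, and Indyk \cite{Ind} observed that symmetry lets one
apply such generators to streams arriving in any order. Each level of the tree
needs fresh bits, so the seed length is $O(\log^2 n)$ when the alphabet size, the
bottleneck size and the inverse error are polynomial in $n$. Shorter seeds are
known for tests that factor completely over the $n$ symbols. In the same range of
parameters, $O(\log n\log\log n)$ bits suffice for combinatorial rectangles
\cite{GMRTV,GY}. Gopalan, Kane and Meka \cite{GKM} obtained
$O(\log n(\log\log n)^2)$ for complex-valued product tests, and hence for
halfspaces. There is also an algebraic analogue of our question, namely identity
testing for branching programs that are narrow in every variable order
\cite{FSS,GKS}. The hitting sets built there detect a nonzero value but do not
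estimate a mean.

We determine the optimal seed length, up to a constant factor, whenever the
alphabet size is at least the inverse error. The upper bound (Theorem
\ref{thm:upper}) is explicit and holds for all alphabets. It uses no product
structure, yet it is shorter than the seed of \cite{GKM} even for product tests.
The lower bound (Theorem \ref{thm:lower}) shows that the remaining doubly
logarithmic factor is necessary. It already holds for Boolean functions that are
a single equality test under every division. For product tests a random sample
of polynomial size works, so the lower bound also identifies a barrier. Over
large alphabets, an argument that uses only the two-party nuclear norms of a
test cannot give logarithmic seed length at polynomially small error.

Several ingredients come from earlier work. Alternately shrinking the alphabet
and the number of symbols is the plan of \cite{GKM}, whose alphabet step builds
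on \cite{GMRTV,GY}. Adding noise to a string of bounded independence is due to
Haramaty, Lee and Viola \cite{HLV}. Grouping Fourier terms by the location of
their $D$th nonzero entry is due to Forbes and Kelley \cite{FK}, who treat
programs that are narrow in one unknown order. Hoza, Pyne and Vadhan \cite{HPV}
found a different class, unbounded-width permutation programs, for which random
samples fail and superlogarithmic seeds are needed. Our new ingredients are a
bound on how sensitive a test can be after very sparse noise (Lemma
\ref{lemma:noise}), the length reduction that it makes possible, and an argument
that finds an error-correcting code inside any generator with too short a seed.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. Write $[n]=\{1,\dots,n\}$ and
$\Sigma_b=\mathbb{F}_2^b$. A \emph{test} is a function
$f:\Sigma_b^n\to\mathbb{C}$, and $\E f$ is its mean on a uniform input. For
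$T\subseteq[n]$, the restriction of a string $x$ to $T$ is $x_T$, and
$\bar T=[n]\setminus T$.

\begin{defn}[Division norm]
Let $\|f\|_T$ be the minimum of $\sum_v|c_v|$ over all finite decompositions
\begin{equation}\label{eq:decomp}
f(x)=\sum_v c_v\,g_v(x_T)\,g'_v(x_{\bar T}),\qquad |g_v|\le1,\ |g'_v|\le1,
\end{equation}
with complex $c_v,g_v,g'_v$. The \emph{division norm} of $f$ is
$\|f\|=\max_{T\subseteq[n]}\|f\|_T$.
\end{defn}

Note that $|f(x)|\le\|f\|$ for all $x$. The decompositions for different sets
$T$ need not be related to one another.

\begin{defn}[Equality test]
A test $f$ is an \emph{equality test across $T$} if
$f(x)=\mathbf{1}[\phi(x_T)=\phi'(x_{\bar T})]$ for some maps $\phi,\phi'$.
\end{defn}

A \emph{weighted automaton} with $W$ states gives the word
$\sigma_1\dotsb\sigma_k$ the value
$u^{\top}P_{\sigma_1}\dotsb P_{\sigma_k}u'$, where each $P_\sigma$ is a
$W\times W$ matrix. We call it \emph{symmetric} if the value does not depend on
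the order of the letters, and \emph{bounded} if all values have modulus at most
$1$. The acceptance probability of a deterministic or probabilistic FSA with $W$
states has this form. So does that of a quantum automaton whose memory has
dimension $\sqrt W$.

\begin{prop}\label{prop:examples}
The following bounds hold.
\begin{enumerate}
\item Let each $w_i$ map $\Sigma_b$ to words, and let $f(x)$ be the value of a
bounded symmetric $W$-state weighted automaton on $w_1(x_1)\dotsb w_n(x_n)$. Then
$\|f\|\le W$.
\item Suppose that for every $T$, players holding $x_T$ and $x_{\bar T}$ have a
public-coin protocol that exchanges $c$ bits, including the answer, and accepts
with probability exactly $f(x)$. Then $\|f\|\le2^c$.
\item An equality test across $T$ has $\|f\|_T\le1$.
\item A \emph{product test} $f(x)=\prod_i f_i(x_i)$ with all $|f_i|\le1$ has
$\|f\|\le1$.
\item A \emph{halfspace} $f(x)=\mathbf{1}[\sum_i f_i(x_i)\ge0]$ with real $f_i$
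has $\|f\|\le nb+2$.
\end{enumerate}
\end{prop}
\begin{proof}
For (1), the automaton may read the words indexed by $T$ first, so the matrix
$f(x_T,x_{\bar T})$ has rank at most $W$. Choose a basis of maximum volume among
its rows. By Cramer's rule every row is a combination of these with coefficients
of modulus at most $1$, which gives \eqref{eq:decomp}. For (2), once the coins
are fixed the accepted inputs form at most $2^c$ disjoint rectangles; now average
over the coins. For (3), we have $f=\E_\chi\,\chi(\phi)\chi(\phi')$, where $\chi$
assigns an independent random sign to each possible value. Part (4) is immediate.
For (5), rank all possible values of $\sum_{i\in T}f_i(x_i)$ and
$-\sum_{i\in\bar T}f_i(x_i)$ together. Then $f$ compares two integers of $nb+1$
bits. Splitting according to the first bit where they differ, if any, writes $f$
as a sum of $nb+2$ equality tests.
\end{proof}

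\begin{defn}[Generator]
A map $G:\{0,1\}^r\to\Sigma_b^n$ is a \emph{generator with seed length $r$ and
error $\eps$} if, for a uniform seed $\omega$ and every test $f$,
\begin{equation}\label{eq:error}
|\E_\omega f(G(\omega))-\E f|\le\eps\|f\|.
\end{equation}
A family of generators is \emph{explicit} if each output symbol can be computed
from the seed in time $\mathrm{poly}(n,b,\log(1/\eps))$ and space $O(r)$.
\end{defn}

From now on $\eps=2^{-\ell}$ and $n,\ell\ge2$. For comparison, here is what the
classical method gives. We will not use it later.

\begin{thm}[essentially \cite{INW}]
There is a generator with error $\eps$ and seed length
$O(b+(\ell+\log n)\log n)$.
\end{thm}
\begin{proof}
Pair up the symbols, and replace each pair by the ends of a random edge in an
expander with second singular value at most $\eps/n$. By the expander mixing
lemma, each replacement changes the mean by at most $\eps\|f\|/n$. Treat each
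edge as one symbol, longer by $O(\ell+\log n)$ bits, and recurse. Fewer than $n$
replacements are made in all.
\end{proof}

Our two main results are the following.

\begin{thm}\label{thm:upper}
For all $b\ge1$ and $n,\ell\ge2$ there is an explicit generator with error
$2^{-\ell}$ and seed length
$$O\bigl(b+\log n+\ell\log\min\{n,\ell\}\bigr).$$
\end{thm}

\begin{thm}\label{thm:lower}
If $n\ge2$ and $b\ge\ell\ge2$, then every generator with error $2^{-\ell}$ has
seed length
$$\Omega\bigl(b+\log n+\ell\log\min\{n,\ell\}\bigr).$$
This holds even if \eqref{eq:error} is required only for tests that are equality
tests across every $T$. For any fixed $\gamma>0$, the hypothesis $b\ge\ell$ can
be replaced by $n\ge\ell$ and $b\ge\ell^\gamma$, with a constant depending on
$\gamma$.
\end{thm}

Taking $\ell=\log(W/\delta)$ in Theorem \ref{thm:upper} gives the usual form of
the guarantee, which applies to each class in Proposition \ref{prop:examples}.

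\begin{cor}\label{cor:main}
Let $W\ge1$ and $0<\delta\le1/4$. There is an explicit generator with seed length
$O(b+\log n+\log(W/\delta)\log\log(W/\delta))$ that preserves the mean of every
test with $\|f\|\le W$ to within $\delta$.
\end{cor}

Section \ref{sec:inside} extracts the property of the division norm that drives
the construction. Section \ref{sec:proofs} proves both theorems, and Section
\ref{sec:ext} describes what remains open.

\section{Looking Inside A Test Of Small Norm}\label{sec:inside}

Our generator will place the symbols into buckets and correlate the symbols
within each bucket. We therefore need to know that a test is sensitive to only a
few small sets of positions. As it stands this is false, since parity is
sensitive to all of them. We show that it becomes true once a very sparse random
set of other positions has been rerandomized.

Let $\Av_i$ be the operator that averages a test over its $i$th symbol, and let
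$\Delta_i=I-\Av_i$. These operators commute. For sets of positions write
$\Av_N=\prod_{i\in N}\Av_i$ and $\Delta_\alpha=\prod_{i\in\alpha}\Delta_i$. A
character of $\Sigma_b^n$ is a product of one character for each position, and
its \emph{support} is the set of positions where that factor is nontrivial. In
the Fourier expansion of a test, $\Av_N$ keeps the characters whose support
avoids $N$, and $\Delta_\alpha$ keeps those whose support contains $\alpha$.

\begin{defn}
For a test $F$ and $\alpha\subseteq[n]$, let
$$[F]_\alpha=\E_{x_\alpha}\max_{x_{\bar\alpha}}|F(x)|,$$
where $x_\alpha$ is uniform.
\end{defn}

This seminorm has two useful properties. It is invariant under translation, so
averaging over translations cannot increase it. Also, $\E|F(s)|\le[F]_\alpha$ for
every random string $s$ with $s_\alpha$ uniform, however the rest of $s$ depends
on $s_\alpha$.

\begin{lemma}[Sparse Noise Lemma]\label{lemma:noise}
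Let $a,\theta>0$, and suppose the weights $\pi(N)=a\theta^{|N|}$ on the subsets
$N\subseteq[n]$ have sum at most $2$. For a test $f$ define
$$\psi(\alpha)=\sum_{N\subseteq\bar\alpha}\pi(N)\,[\Delta_\alpha\Av_Nf]_\alpha .$$
Then for every $D\ge1$,
$$\sum_{|\alpha|=D}\psi(\alpha)\le2\,(n/\theta)^{D/2}\,\|f\|.$$
\end{lemma}

Before proving the lemma we explain how it will be used. We will take $\theta$
slightly smaller than $n^{-1/2}$, so the bound is about $n^{3D/4}$, although
there are about $n^D$ sets $\alpha$. The buckets will eliminate all but about an
$n^{-7D/8}$ fraction of these sets. It is important that $\psi$ does not depend
on the choice of buckets.

\begin{proof}[Proof of Lemma \ref{lemma:noise}]
Fix $S\subseteq[n]$ and take an optimal decomposition \eqref{eq:decomp} across
$S$. For $\alpha\subseteq S$ the operator $\Delta_\alpha\Av_{S\setminus\alpha}$
acts only on the factors $g_v$, and it turns each of them into a function of
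$x_\alpha$. Hence
$$[\Delta_\alpha\Av_{S\setminus\alpha}f]_\alpha\le
\sum_v|c_v|\,\|\Delta_\alpha\Av_{S\setminus\alpha}g_v\|_2,$$
where $\|\cdot\|_2$ is the root mean square. As $\alpha$ ranges over the subsets
of $S$, the functions $\Delta_\alpha\Av_{S\setminus\alpha}g_v$ are orthogonal and
sum to $g_v$. Since $\|g_v\|_2\le1$, Minkowski's inequality gives
\begin{equation}\label{eq:parseval}
\sum_{\alpha\subseteq S}[\Delta_\alpha\Av_{S\setminus\alpha}f]_\alpha^2\le\|f\|^2.
\end{equation}
Now apply Cauchy--Schwarz to each $\psi(\alpha)$ and substitute $S=N\cup\alpha$.
Using \eqref{eq:parseval},
\begin{align*}
\sum_{|\alpha|=D}\psi(\alpha)^2
&\le2\sum_{|\alpha|=D}\ \sum_{N\subseteq\bar\alpha}\pi(N)[\Delta_\alpha\Av_Nf]_\alpha^2\\
&=2\theta^{-D}\sum_S\pi(S)\sum_{\alpha\subseteq S,\ |\alpha|=D}
[\Delta_\alpha\Av_{S\setminus\alpha}f]_\alpha^2
\ \le\ 4\theta^{-D}\|f\|^2.
\end{align*}
There are at most $n^D$ sets $\alpha$, so one more application of
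Cauchy--Schwarz finishes the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:lower}}\label{sec:proofs}

A random string is \emph{$d$-wise independent} if every set of at most $d$ of its
symbols is jointly uniform. We use two standard constructions.
\begin{enumerate}
\item[(F1)] If $b\ge\log n$, a $d$-wise independent string in $\Sigma_b^n$ can be
generated from $3db$ bits, by evaluating a random polynomial of degree less than
$d$.
\item[(F2)] For $0<\lambda<1$ there is a map $e$ from strings of
$6\lceil\log(b/\lambda)\rceil$ bits to $\Sigma_b$ such that
$|\E_y\chi(e(y))|\le\lambda$ for every nontrivial character $\chi$ \cite{AGHP}.
\end{enumerate}
The constants leave room to work in binary fields of degree $2\cdot3^j$, which
have explicit defining polynomials. Both constructions then run in polynomial
time and linear space.

\begin{defn}[Reduction]
A \emph{reduction from $(n,b)$ to $(n',b')$} is a family of maps
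$R_\omega:\Sigma_{b'}^{n'}\to\Sigma_b^n$, indexed by a seed $\omega$, such that
for each $\omega$ every output symbol depends on at most one input symbol. It has
\emph{error} $\delta$ if
$|\E_{\omega,y}f(R_\omega(y))-\E f|\le\delta\|f\|$ for all $f$, where $\omega$
and $y$ are independent and uniform.
\end{defn}

A division of the inputs of $R_\omega$ induces a division of its outputs, so
$\|f\circ R_\omega\|\le\|f\|$. Consequently reductions can be composed, and their
errors and seed lengths add. Two reductions need no seed and have no error.
\emph{Padding} increases $n$ or $b$ and ignores the surplus. \emph{Pairing} goes
from $(n,b)$ to $(\lceil n/2\rceil,2b)$ by treating two symbols as one.

Our first nontrivial reduction shortens the symbols. It is an alphabet step in
the style of \cite{GKM}, analyzed by the method of \cite{FK}.

\begin{claim}\label{claim:alphabet}
If $b\ge\max\{256,\log n\}$ and $0<\delta<1$, there is a reduction from $(n,b)$
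to $(n,\lfloor b/2\rfloor)$ with error $\delta$ and seed length
$O(b+\log(1/\delta))$.
\end{claim}
\begin{proof}
Let $\lambda=2^{-b/32}$ and $D=\lceil32\log(n/\delta)/b\rceil$. Since $b\ge256$,
the map $e$ from (F2) needs at most $\lfloor b/2\rfloor$ input bits. The seed
specifies a $2D$-wise independent $s\in\Sigma_b^n$, at a cost of
$6Db=O(b+\log(1/\delta))$ bits. The output is given by $x_i=s_i+e(y_i)$.

Let $F(s)=\E_yf(x)$. Split its Fourier expansion as $F=F_0+\sum_{i=1}^nF_i$. Here
$F_0$ contains the characters with support of size less than $D$, and $F_i$
contains those whose support has $i$ as its $D$th element. Then
$\E_sF_0(s)=\E f$.

Fix $i\ge1$ and take an optimal decomposition \eqref{eq:decomp} across $[i]$.
Averaging over $y$ gives
$F(s)=\sum_vc_vG_v(s_{[i]})G'_v(s_{\overline{[i]}})$, where $G_v$ and $G'_v$ are
the corresponding averages of $g_v$ and $g'_v$. Thus
$F_i=\sum_vc_vH_vG'_v$, where $H_v$ consists of the terms of $G_v$ whose support
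has size exactly $D$ and contains $i$. Each such term is the corresponding term
of $g_v$ multiplied by a number of modulus at most $\lambda^D$. By $2D$-wise
independence and Parseval's identity, $\E_s|H_v|^2\le\lambda^{2D}$. As
$|G'_v|\le1$, we get $\E_s|F_i(s)|\le\lambda^D\|f\|$. The total error is at most
$n\lambda^D\le\delta$.
\end{proof}

\subsection{The Construction}

We next define the reduction that shortens the string. Let $M\ge4$ be a power of
two, and set
$$n=M^{32},\qquad b=\log n,\qquad t=M^{31},\qquad\rho=M^{-18}.$$
Fix an integer $D$ with $1\le D\le M$. The seed consists of a $D$-wise
independent string $s\in\Sigma_b^n$ and an independently chosen $D$-wise
independent function $h:[n]\to[t]$. The set $B_j=h^{-1}(j)$ is the $j$th
\emph{bucket}.

There is one input symbol for each bucket. The $j$th input symbol encodes three
independent objects:
\begin{enumerate}
\item a $7$-wise independent string $z^{(j)}\in\Sigma_b^n$;
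\item an index $p_j\in[1/\rho]$;
\item a symbol $u_j\in\Sigma_b$.
\end{enumerate}
By (F1), these fit in $32b$ bits. The $p_j$th smallest element of $B_j$, if it
exists, is called \emph{noisy}. For $i\in B_j$ the output symbol is
$$x_i=\begin{cases}
s_i+z^{(j)}_i+u_j&\text{if $i$ is noisy,}\\
s_i+z^{(j)}_i&\text{otherwise.}
\end{cases}$$

\begin{claim}\label{claim:length}
This is a reduction from $(M^{32},b)$ to $(M^{31},32b)$ with seed length at most
$6Db$ and error $n(2/M)^D$.
\end{claim}
\begin{proof}
The seed length follows from (F1), and for a fixed seed each $x_i$ depends only
on input symbol $h(i)$. It remains to bound the error. We may assume $\|f\|=1$.

\medskip\noindent\emph{Bucket sizes.}
Call $h$ \emph{balanced} if every bucket has at most $M^2$ elements. The expected
number of $D$-subsets of a given bucket is $\binom nDt^{-D}\le M^D/D!$. A bucket
with more than $M^2$ elements has at least $(M^2/2)^D/D!$ such subsets. So $h$ is
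unbalanced with probability at most $t(2/M)^D$, and this case contributes at most
$2t(2/M)^D$ to the error.

\medskip\noindent\emph{The noise.}
Fix a balanced $h$, and let $P_h(N)$ be the probability that $N$ is the set of
noisy positions. This is zero if $N$ has two elements in one bucket. Otherwise
the buckets missed by $N$ contain at least $n-M^2|N|$ positions, and so
$$P_h(N)=\rho^{|N|}\prod_{j:\,B_j\cap N=\emptyset}(1-\rho|B_j|)
\le e^{-\rho n}\theta^{|N|},\qquad\text{where }\theta=\rho e^{\rho M^2}.$$
Let $\pi(N)=e^{-\rho n}\theta^{|N|}$. These weights do not depend on $h$, and
their sum is
$$e^{-\rho n}(1+\theta)^n\le e^{n(\theta-\rho)}\le e^{2n\rho^2M^2}=e^{2/M^2}\le2.$$
Since $n/\theta\le M^{50}$, Lemma \ref{lemma:noise} gives
\begin{equation}\label{eq:total}
\sum_{|\alpha|=D}\psi(\alpha)\le2M^{25D}.
\end{equation}

\medskip\noindent\emph{Expansion.}
With $h$ still fixed, let $F(s)$ be the mean of $f(x)$ over all the input
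symbols. Then
$$F=\sum_NP_h(N)\,\mathsf{Z}\Av_Nf,$$
where $\mathsf{Z}$ averages over translation by the string
$(z^{(h(i))}_i)_{i\in[n]}$. The operator $\mathsf{Z}$ annihilates every character
whose support meets some bucket in at least one and at most seven positions.

List the positions bucket by bucket, and write
$F=F_0+\sum_{|\alpha|=D}F_\alpha$. Here $F_0$ contains the characters with
support of size less than $D$, and $F_\alpha$ contains those whose first $D$
support positions in this list form the set $\alpha$. As before,
$\E_sF_0(s)=\E f$.

Consider a character occurring in $F_\alpha$. In every bucket that meets
$\alpha$, except possibly the last such bucket, its support coincides with
$\alpha$. So $F_\alpha=0$ unless each of these buckets contains at least eight
elements of $\alpha$. In particular $F_\alpha=0$ unless $\alpha$ is
\emph{crowded}, meaning that $|h(\alpha)|\le q:=\lceil D/8\rceil$.

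Moreover $F_\alpha=\Delta_\alpha\Av_JF$, where $J$ consists of the positions
outside $\alpha$ that precede its last element. All our operators commute, and
neither $\Av_J$ nor $\mathsf{Z}$ increases $[\,\cdot\,]_\alpha$. Also
$\Delta_\alpha\Av_N=0$ when $N$ meets $\alpha$. Since $s_\alpha$ is uniform,
$$\E_s|F_\alpha(s)|\le[F_\alpha]_\alpha\le
\sum_{N\subseteq\bar\alpha}P_h(N)[\Delta_\alpha\Av_Nf]_\alpha\le\psi(\alpha).$$
We conclude that for every balanced $h$,
\begin{equation}\label{eq:crowded}
|\E_sF(s)-\E f|\le\sum_{|\alpha|=D,\ \alpha\text{ crowded}}\psi(\alpha).
\end{equation}

\medskip\noindent\emph{Averaging over $h$.}
We have $q\le1+D/8$, $q\le M$ and $t^{7/8}\ge M^{27}$. By $D$-wise independence,
a fixed $\alpha$ of size $D$ is crowded with probability at most
$$t^q(q/t)^D\le t\,(Mt^{-7/8})^D\le tM^{-26D}.$$
By \eqref{eq:total}, the right side of \eqref{eq:crowded} therefore has
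expectation at most $2tM^{-D}$. Together with the unbalanced case, the error is
at most $4t(2/M)^D\le n(2/M)^D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\beta_0=2048\log\ell$. Call the instance \emph{long} if $\log n>\beta_0$ and
\emph{short} otherwise. We compose reductions in three phases. We will use the
following observation: if a sequence of numbers $\beta\ge1$ starts at $\beta_1$
and each term is at most $63/64$ of the previous one, then
\begin{equation}\label{eq:geom}
\sum(\beta+\ell)=O(\beta_1+\ell\log\ell).
\end{equation}
Indeed, the terms with $\beta\ge\ell$ are bounded by a geometric series, and
there are only $O(\log\ell)$ others.

\medskip\noindent\emph{Phase 1: shorter symbols.}
Let $B=\log n$ for a long instance and $B=\max\{256,\ell,\log n\}$ for a short
one. While the current symbol length $\beta$ exceeds $B$, apply Claim
\ref{claim:alphabet} with error $\eps2^{-\beta}$, at a cost of $O(\beta+\ell)$
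seed bits. The total cost is $O(b)$ for a short instance. For a long one it is
$O(b+\ell\log\ell)$ by \eqref{eq:geom}.

\medskip\noindent\emph{Phase 2: fewer symbols (long instances only).}
Pad to $(2^\beta,\beta)$, where $\beta$ is the least multiple of $32$ that is at
least $\log n$. While $\beta>\beta_0$, perform the following round. Apply Claim
\ref{claim:length} with
$$M=2^{\beta/32},\qquad D=\lceil64(\ell+2\beta)/\beta\rceil.$$
This is allowed because $D\le\ell+129\le\ell^{64}\le M$. The error is at most
$2^{\beta-D\beta/64}\le\eps2^{-\beta}$. Then apply Claim \ref{claim:alphabet} six
times, each time with error $\eps2^{-\beta}$, to reach
$(2^{31\beta/32},\beta/2)$. Finally pad to $(2^{\beta'},\beta')$, where $\beta'$
is the least multiple of $32$ that is at least $31\beta/32$, and replace $\beta$
by $\beta'$.

Since $\beta>2048$, we have $\beta'\le63\beta/64$. Each round costs
$O(\beta+\ell)$ seed bits, so by \eqref{eq:geom} the phase costs
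$O(\log n+\ell\log\ell)$.

\medskip\noindent\emph{Phase 3: divide-and-conquer.}
There are now $m$ symbols of $O(\ell)$ bits, where
$\log m=O(\log\min\{n,\ell\})$. Pad the symbols to at least $\max\{256,\log m\}$
bits. Pair them and apply Claim \ref{claim:alphabet} with error $\eps/(2m)$. This
halves their number, rounding up, and restores their length. After
$\lceil\log m\rceil$ rounds one symbol remains, which we take directly from the
seed. This phase costs $O(\ell\log\min\{n,\ell\})$ bits and has error at most
$\eps/2$.

\medskip
In Phases 1 and 2, each integer $\beta\ge256$ accounts for at most eight errors
of size $\eps2^{-\beta}$. These sum to less than $\eps/2$, so the total error is
at most $\eps$. A long instance has $\min\{n,\ell\}=\ell$, so the seed length is
as stated in both cases.

To compute one output symbol, first trace its position through the reductions,
recording the position after each use of Claim \ref{claim:length} and each
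pairing. Then evaluate the reductions in reverse order. Whether a position is
noisy can be decided by evaluating $h$ on all earlier positions. This takes
polynomial time and space linear in the seed length.
\end{proof}

\subsection{The Lower Bound}

We now show that the factor $\log\min\{n,\ell\}$ cannot be removed. Call
$C\subseteq\Sigma_b^T$ a \emph{code} if any two distinct members agree in fewer
than $|T|/2$ positions.

\begin{claim}\label{claim:code}
If $C\subseteq\Sigma_b^T$ is a code, then $f(x)=\mathbf{1}[x_T\in C]$ is an
equality test across every subset of $[n]$.
\end{claim}
\begin{proof}
One side of the division holds a set $A$ consisting of at least half of $T$. At
most one member of $C$ agrees with $x_A$. Let $\phi$ be the restriction of that
member to $T\setminus A$, or a special symbol if there is none. Then $f(x)=1$
exactly when $\phi=x_{T\setminus A}$.
\end{proof}

It is therefore enough to find a small code that the generator hits too often.
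The idea is that if some half of the positions is far from determining the
others, we can pass to that half and discard a substantial amount of entropy. A
short seed allows only a few such steps. When they stop, we are close to having a
code.

\begin{prop}\label{prop:lower}
Let $d=\min\{n,\lfloor\ell/8\rfloor\}$ and $K=db/\ell$, and suppose $K\ge4$. For
every map $G:\{0,1\}^r\to\Sigma_b^n$ with $r\le(\ell/8)\log K$, there are a set
$T$ and a code $C\subseteq\Sigma_b^T$ such that $f(x)=\mathbf{1}[x_T\in C]$
satisfies
$$\E_\omega f(G(\omega))-\E f>2^{-\ell}.$$
\end{prop}
\begin{proof}
The hypothesis implies $d\ge1$, so $\ell\ge8$. Let $X=G(\omega)$ and
$\kappa=\ell/4$. For $x$ in the image of $G$ and nonempty $T\subseteq[d]$, put
$$H_T(x)=-\log\Pr[X_T=x_T].$$
Then $0\le H_T(x)\le r$. Let $T(x)$ be a nonempty subset of $[d]$ that minimizes
$H_T(x)-\kappa\log|T|$. By the pigeonhole principle we can fix a set $T$ with
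$\Pr[T(X)=T]\ge2^{-d}$. Let $P=\{x_T:T(x)=T\}$, so that
$\Pr[X_T\in P]\ge2^{-d}$.

Minimality has two consequences. First, comparing $T$ with $[d]$ gives
$\kappa\log(d/|T|)\le r$. Hence $|T|\ge d/\sqrt K$, that is,
\begin{equation}\label{eq:size}
|T|\,b\ge\ell\sqrt K.
\end{equation}
Second, comparing $T$ with any $A\subseteq T$ of size at least $|T|/2$ gives
\begin{equation}\label{eq:half}
\Pr[X_A=p_A]\le2^\kappa\Pr[X_T=p]\qquad\text{for all }p\in P.
\end{equation}

Build $C$ greedily. While $P$ is nonempty, put one of its members $p$ into $C$,
and delete from $P$ every string that agrees with $p$ in at least $|T|/2$
positions, including $p$ itself. The result is a code. By \eqref{eq:half} and a
union bound over $A$, the strings deleted along with $p$ have total probability
at most $2^{d+\kappa}\Pr[X_T=p]$. Therefore
$$\Pr[X_T\in C]\ge2^{-2d-\kappa}\ge2^{-\ell/2}.$$
On the other hand $|C|\le2^r$, so by \eqref{eq:size} and $K\ge4$,
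$$\E f\le2^{(\ell/8)\log K-\ell\sqrt K}\le2^{-\ell}.$$
Finally, $2^{-\ell/2}-2^{-\ell}>2^{-\ell}$ because $\ell\ge8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $G$ have seed length $r$. Each test used below is an equality test across
every set, so it has norm at most $1$ by Proposition \ref{prop:examples}.

Testing whether $x_1$ is a possible first symbol of $G$ gives
$1-2^{r-b}\le1/4$, so $r\ge b-1$. If $2^r<n$, some nonzero
$\mathbb{F}_2$-linear form vanishes on the image of $G$, and the indicator of its
kernel has error $1/2$. Hence $r\ge\log n\ge1$, and so $r=\Omega(b+\log n)$.

By Claim \ref{claim:code} and Proposition \ref{prop:lower}, we also have
$r>(\ell/8)\log K$ whenever $K\ge4$. Suppose $b\ge\ell$. If
$\min\{n,\ell\}\ge64$, then $K\ge d\ge\min\{n,\ell\}/16\ge4$, which supplies the
remaining term of the bound. Otherwise that term is at most $6b$.

Suppose instead that $n\ge\ell$ and $b\ge\ell^\gamma$. For $\ell\ge8$ we have
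$K\ge\ell^\gamma/16$, which gives $r=\Omega_\gamma(\ell\log\ell)$ once $\ell$ is
large in terms of $\gamma$. For smaller $\ell$ the bound $r\ge1$ suffices.
\end{proof}

\section{Extensions}\label{sec:ext}

We close with three settings in which our results leave the optimal seed length
undetermined.

The first is that of small alphabets. For $n\ge\ell\ge8$ and $b\ge64$,
Proposition \ref{prop:lower} gives a lower bound of $\Omega(\ell\log b)$, but it
says nothing about binary strings. Grouping bits into larger symbols does not
help, since a division may then split every group. We do not know whether
$O(\log n+\ell)$ seed bits suffice when $b=1$.

The second concerns restricted classes of tests. A counting argument shows that
product tests can be fooled to within $\delta$ by a nonexplicit seed of
$O(b+\log(n/\delta))$ bits, and $W$-state deterministic symmetric FSAs by one of
$O(b+\log(nW/\delta))$ bits. So Theorem \ref{thm:lower} is not a lower bound for
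these classes. It shows that, for large alphabets and small error, an analysis
attaining those bounds must use more than the division norm. Likewise we do not
know whether Corollary \ref{cor:main} is optimal for Boolean tests when $\delta$
is constant and $W$ is large.

The third is bounded-error computation. Proposition \ref{prop:examples} requires
the acceptance probability to be exactly the same for every order or division. A
bounded-error protocol only approximates its Boolean function, and the
approximation may change with the division. The proof of Claim
\ref{claim:length} sums over too many divisions to tolerate such discrepancies.
It would be interesting to find the optimal seed length for Boolean functions
whose bounded-error communication complexity is small under every partition.

\begin{thebibliography}{99}

\bibitem{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad and R. Peralta. Simple
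constructions of almost $k$-wise independent random variables. \emph{Random
Structures \& Algorithms} 3, 1992.

\bibitem{FMSSS} J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein and
Z. Svitkina. On distributing symmetric streaming computations. \emph{ACM
Transactions on Algorithms} 6, 2010.

\bibitem{FK} M. A. Forbes and Z. Kelley. Pseudorandom generators for read-once
branching programs, in any order. \emph{FOCS}, 2018.

\bibitem{FSS} M. A. Forbes, R. Saptharishi and A. Shpilka. Hitting sets for
multilinear read-once algebraic branching programs, in any order. \emph{STOC},
2014.

\bibitem{GKM} P. Gopalan, D. M. Kane and R. Meka. Pseudorandomness via the
discrete Fourier transform. \emph{SIAM Journal on Computing} 47, 2018.
arXiv:1506.04350.

\bibitem{GMRTV} P. Gopalan, R. Meka, O. Reingold, L. Trevisan and S. Vadhan.
Better pseudorandom generators from milder pseudorandom restrictions.
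\emph{FOCS}, 2012. arXiv:1210.0049.

\bibitem{GY} P. Gopalan and A. Yehudayoff. Concentration for limited independence
via inequalities for the elementary symmetric polynomials. \emph{Theory of
Computing} 16, 2020.

\bibitem{GKS} R. Gurjar, A. Korwar and N. Saxena. Identity testing for
constant-width, and any-order, read-once oblivious arithmetic branching programs.
arXiv:1601.08031.

\bibitem{HLV} E. Haramaty, C. H. Lee and E. Viola. Bounded independence plus
noise fools products. \emph{SIAM Journal on Computing} 47, 2018.

\bibitem{HPV} W. M. Hoza, E. Pyne and S. Vadhan. Pseudorandom generators for
unbounded-width permutation branching programs. \emph{ITCS}, 2021.

\bibitem{INW} R. Impagliazzo, N. Nisan and A. Wigderson. Pseudorandomness for
network algorithms. \emph{STOC}, 1994.

\bibitem{Ind} P. Indyk. Stable distributions, pseudorandom generators,
embeddings, and data stream computation. \emph{Journal of the ACM} 53, 2006.

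\bibitem{LS} N. Linial and A. Shraibman. Lower bounds in communication complexity
based on factorization norms. \emph{Random Structures \& Algorithms} 34, 2009.

\bibitem{Nis} N. Nisan. Pseudorandom generators for space-bounded computation.
\emph{Combinatorica} 12, 1992.

\bibitem{Pri} D. A. G. Pritchard. Efficient divide-and-conquer implementations of
symmetric FSAs. arXiv preprint, August 2007.

\end{thebibliography}

\end{document}
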